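\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{times}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{A short proof of the minimax rate for nonparametric regression\\ in the adversarial sup-norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peng and Yang showed that, for any class of regression functions and any set of additive input perturbations, the minimax risk in the adversarial sup-norm has the order of the standard minimax risk plus the largest ideal adversarial loss in the class. Their proof computes the ideal predictor and then analyses a plug-in estimator modelled on it. We prove the theorem with one triangle inequality, without finding the ideal predictor or constructing an estimator. The argument also shows that every estimator that is rate optimal in the standard sup-norm is already rate optimal against all perturbation sets at once. A second argument of a few lines recovers the formula for the ideal loss and the risk bound for the plug-in estimator, with the original constants.
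\end{abstract}

\noindent\textbf{KEY WORDS:} Adversarial attack, minimax rate, sup-norm loss, adaptive estimation.

\section{Introduction}\label{sec:intro}

A model that predicts well on clean inputs may fail when those inputs are slightly altered \citep{Szegedy2014, Goodfellow2015}. Minimax theory asks how much of this damage no learning method can avoid. For regression under the sup-norm loss, \citet{Peng2024} gave a general answer: up to constant factors, the adversarial minimax risk is the standard minimax risk plus the worst loss that the adversary could inflict if the regression function were known.

Their proof is elementary but has several stages. It rewrites the loss exactly in terms of local suprema and infima of the regression function, and minimizes this expression to find the ideal predictor. It then substitutes a preliminary estimator into the solution and bounds the error caused by the substitution. It is natural to ask how much of this the theorem needs.

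This paper shows that none of these stages is needed for the rate. The adversary is allowed to leave an input unchanged. Hence, if $x$ can be moved to $x'$, the value of a good predictor at $x'$ must be close to both $f(x)$ and $f(x')$. These two numbers therefore differ by at most twice the ideal loss, and an estimate of $f(x')$ serves as an estimate of $f(x)$. Written out, this is the single display (\ref{eq:key}). We also give a short proof of the two accompanying statements, on the ideal predictor and the plug-in estimator, so that all three theorems of \citet{Peng2024} are recovered in full. No outside result is used.

\subsection{Related work}

\emph{Adversarial minimax rates.} The rate theorem, the formula for the ideal loss and the plug-in estimator are due to \citet{Peng2024}, and we know of no other proof of the theorem for general function classes. Later work treats $L_q$-risks and adaptation over H\"older classes \citep{Peng2025}, interpolating estimators \citep{PengYang2026}, and Sobolev classes \citep{Hou2026}.

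\emph{Comparison of adversarial and standard losses.} The closest argument is that of \citet{Peng2026}, for the integrated squared loss under $\ell_2$- and $\ell_\infty$-ball attacks. Inequality (2.6) of that paper splits the adversarial loss into the estimation error at the perturbed input and the local variation of the regression function. Its Proposition~4 compares a smoothed estimator with the ideal loss, and its inequality (3.16) reads the lower bound off the definitions. We use the same splitting and the same lower bound. Our additional step is to bound the local variation by the sup-norm loss of an arbitrary competitor, which removes any need to modify the estimator.

\emph{Optimal recovery.} The underlying geometry is classical \citep{Micchelli1977, Traub1980}. An answer consistent with the available information is optimal within a factor of two, and for a real quantity the midpoint of the range of consistent answers is exactly optimal. We apply these ideas with the perturbed input as the information and the regression function at the clean input as the quantity to be recovered.

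\subsection{Outline}

Section~\ref{sec:setup} fixes the notation, and Section~\ref{sec:main} states the two theorems. Section~\ref{sec:example} treats unknown perturbation sets and the sharpness of the constants. Section~\ref{sec:discussion} comments on the scope of the argument. Both theorems are proved in the Appendix.

\section{Problem setup}\label{sec:setup}

We work in the setting of \citet{Peng2024}. The data satisfy
\[
  Y_i=f(X_i)+\xi_i,\qquad \mathbb{E}(\xi_i\mid X_i)=0,\qquad i=1,\ldots,n,
\]
where $f$ is an unknown real function on $\mathcal{X}\subseteq\mathbb{R}^d$. Once an estimator has been computed, an adversary may replace an input $x\in\mathcal{X}$ by any $x'\in\mathcal{X}$ with $x'-x\in\Delta_n$. All we assume about the set $\Delta_n\subseteq\mathbb{R}^d$ is that it contains $0$. Let
\[
  N(x')\triangleq\{x\in\mathcal{X}:x'-x\in\Delta_n\}
\]
be the set of inputs that can be moved to $x'\in\mathcal{X}$. Since $0\in\Delta_n$, we have $x'\in N(x')$.

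The standard and adversarial losses of a function $g:\mathcal{X}\to\mathbb{R}$ are
\[
  L(f,g)\triangleq\sup_{x\in\mathcal{X}}|f(x)-g(x)|,\qquad
  L_{\Delta_n}(f,g)\triangleq\sup_{x'\in\mathcal{X},\;x\in N(x')}|f(x)-g(x')|.
\]
The ideal adversarial loss is
\[
  L^*_{\Delta_n}(f)\triangleq\inf_{h:\mathcal{X}\to\mathbb{R}}L_{\Delta_n}(f,h).
\]
An estimator $\hat f$ has risks $R(f,\hat f)\triangleq\mathbb{E}L(f,\hat f)$ and $R_{\Delta_n}(f,\hat f)\triangleq\mathbb{E}L_{\Delta_n}(f,\hat f)$. For a nonempty class $\mathcal{F}$, put
\[
  V\triangleq\inf_{\hat f}\sup_{f\in\mathcal{F}}R(f,\hat f),\qquad
  V_{\Delta_n}\triangleq\inf_{\hat f}\sup_{f\in\mathcal{F}}R_{\Delta_n}(f,\hat f),\qquad
  W_{\Delta_n}\triangleq\sup_{f\in\mathcal{F}}L^*_{\Delta_n}(f).
\]
We consider two questions.
\begin{description}
  \item[Q1.] Can $V_{\Delta_n}\asymp V+W_{\Delta_n}$ be proved without solving the minimization that defines $L^*_{\Delta_n}(f)$?
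  \item[Q2.] Does an estimator need to know $\Delta_n$ to attain this rate?
\end{description}

Here $\asymp$ means equality up to constant factors, and $a\vee b=\max\{a,b\}$. Losses and risks may be infinite. As in \citet{Peng2024}, the estimators and losses that appear are understood to be measurable. The inequalities between losses are proved for each realization of the data, so the distribution of the data plays no role.

\section{Main results}\label{sec:main}

We first obtain the minimax rate, and then turn to the ideal predictor and the plug-in estimator. Neither theorem is used in the proof of the other.

\subsection{Minimax rates of convergence}

The first theorem determines the adversarial risk of every estimator within a factor of three.

\begin{theorem}[Minimax rate]\label{theo:rate}
Every regression function $f$ and every estimator $\hat f$ satisfy
\begin{equation}\label{eq:risk}
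  R(f,\hat f)\vee L^*_{\Delta_n}(f)\;\le\;R_{\Delta_n}(f,\hat f)\;\le\;R(f,\hat f)+2L^*_{\Delta_n}(f).
\end{equation}
Consequently, for every class $\mathcal{F}$,
\begin{equation}\label{eq:minimax}
  V\vee W_{\Delta_n}\;\le\;V_{\Delta_n}\;\le\;V+2W_{\Delta_n}.
\end{equation}
\end{theorem}

Both ends of (\ref{eq:minimax}) are within a factor of two of $V+W_{\Delta_n}$. Thus
\begin{equation}\label{eq:rate}
  \inf_{\hat f}\sup_{f\in\mathcal{F}}R_{\Delta_n}(f,\hat f)\;\asymp\;
  \inf_{\hat f}\sup_{f\in\mathcal{F}}R(f,\hat f)+\sup_{f\in\mathcal{F}}L^*_{\Delta_n}(f),
\end{equation}
with absolute constants and for every $n$. This is the main result of \citet{Peng2024}, and it answers Q1. The lower bounds in Theorem~\ref{theo:rate} give their Theorem~3. The upper bound in (\ref{eq:risk}) differs from theirs in that it applies to the estimator $\hat f$ itself.

\subsection{Ideal adversarial loss and the plug-in estimator}

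\citet{Peng2024} also express $L^*_{\Delta_n}(f)$ through the maximum deviation
\[
  \omega(f)\triangleq\sup_{x'\in\mathcal{X},\;x,z\in N(x')}|f(z)-f(x)|
  =\sup_{x'\in\mathcal{X}}\Big[\sup_{N(x')}f-\inf_{N(x')}f\Big].
\]
Their ideal predictor and their plug-in estimator are both given by the local midrange
\[
  Mg(x')\triangleq\frac12\Big[\sup_{N(x')}g+\inf_{N(x')}g\Big],
\]
which we set to $0$ when $g$ is unbounded on $N(x')$. The former is $Mf$, and the latter is $M\tilde f$ for a preliminary estimator $\tilde f$.

\begin{theorem}[Ideal loss and plug-in bound]\label{theo:plugin}
Every regression function $f$ and every estimator $\tilde f$ satisfy
\begin{gather}
  L^*_{\Delta_n}(f)=L_{\Delta_n}(f,Mf)=\omega(f)/2,\label{eq:ideal}\\
  R_{\Delta_n}(f,M\tilde f)\le R(f,\tilde f)+L^*_{\Delta_n}(f).\label{eq:plugin}
\end{gather}
\end{theorem}

Taking the supremum over $\mathcal{F}$ in (\ref{eq:plugin}) shows that $M\tilde f$ attains the rate (\ref{eq:rate}) whenever $\sup_{f\in\mathcal{F}}R(f,\tilde f)\asymp V$. Taking also the infimum over $\tilde f$ gives $V_{\Delta_n}\le V+W_{\Delta_n}$. This recovers Theorems~1 and~2 of \citet{Peng2024} with their constants.

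\begin{remark}
The original proofs rest on an exact decomposition of $L_{\Delta_n}(f,g)$ into a distance to the local midrange and a local half-range, obtained by a case analysis. They combine it with a stability bound for $Mf-M\tilde f$. Neither step occurs here. Theorem~\ref{theo:rate} does not involve $M$ or $\omega$ at all. For Theorem~\ref{theo:plugin} we compare $Mg(x')$ directly with its target $f(x)$. The resulting bound gives the optimality of $Mf$ when $g=f$, and the plug-in bound when $g=\tilde f$.
\end{remark}

\section{Applications}\label{sec:example}

\subsection{Unknown perturbation sets}

The plug-in estimator depends on $\Delta_n$. In their discussion, \citet{Peng2024} ask for procedures that adapt both to the function class and to an unknown perturbation set. By Theorem~\ref{theo:rate}, the second kind of adaptation is automatic.

\begin{example}
Suppose that $\sup_{f\in\mathcal{F}}R(f,\tilde f)\le CV$. By (\ref{eq:risk}) and (\ref{eq:minimax}), for all sets $\Delta_n$ containing $0$,
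\[
  \sup_{f\in\mathcal{F}}R_{\Delta_n}(f,\tilde f)\le CV+2W_{\Delta_n}\le(C+2)V_{\Delta_n}.
\]
\end{example}

So the answer to Q2 is no. Moreover, an estimator is rate optimal over a collection of classes and all perturbation sets if and only if it is rate optimal over that collection in the standard sup-norm. The example gives one direction, and the choice $\Delta_n=\{0\}$ gives the other.

\subsection{Sharpness of the constants}

The plug-in step lowers the coefficient of the ideal loss from $2$ to $1$. Neither coefficient can be reduced.

\begin{example}
Take $\mathcal{X}=[0,1]$, $\Delta_n=[0,r]$ with $0<r\le1$, and $f(x)=x$. Let $\tilde f(x)=x+\varepsilon$, where $\varepsilon\ge0$. Then $R(f,\tilde f)=\varepsilon$, and $L^*_{\Delta_n}(f)=r/2$ by (\ref{eq:ideal}). Moving $x=1-r$ to $x'=1$ gives
\[
  \tilde f(x')-f(x)=\varepsilon+r,\qquad M\tilde f(x')-f(x)=\varepsilon+r/2.
\]
Hence equality holds in the upper bound of (\ref{eq:risk}) for $\hat f=\tilde f$, and also in (\ref{eq:plugin}).
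\end{example}

\section{Discussion}\label{sec:discussion}

The proof of Theorem~\ref{theo:rate} uses only the triangle inequality and the relation $x'\in N(x')$. It therefore applies unchanged to perturbation sets that depend on the input, provided that each input may be left where it is. It also applies to functions with values in any metric space, where a midrange need not exist.

The sup-norm does matter. It controls the estimation error at the point $x'$ that the adversary chooses, which an integrated loss does not. Under the squared loss, estimators that are optimal without attacks can be suboptimal with them \citep{PengYang2026}, and the conclusion of Section~4.1 does not carry over.

\appendix
\section*{Appendix}
\renewcommand{\thesection}{A.\arabic{section}}

\section{Proof of Theorem~\ref{theo:rate}}

Let $h:\mathcal{X}\to\mathbb{R}$ be any function, and let $x'\in\mathcal{X}$ and $x\in N(x')$. Since both $x$ and $x'$ lie in $N(x')$,
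\begin{equation}\label{eq:key}
\begin{split}
  |f(x)-\hat f(x')|&\le|f(x)-h(x')|+|h(x')-f(x')|+|f(x')-\hat f(x')|\\
  &\le 2L_{\Delta_n}(f,h)+L(f,\hat f).
\end{split}
\end{equation}
The supremum over $(x,x')$ and the infimum over $h$ give $L_{\Delta_n}(f,\hat f)\le L(f,\hat f)+2L^*_{\Delta_n}(f)$. By definition, $L_{\Delta_n}(f,\hat f)$ is at least $L(f,\hat f)$ (take $x=x'$) and at least $L^*_{\Delta_n}(f)$ (take $h=\hat f$). Taking expectations proves (\ref{eq:risk}). The supremum over $f\in\mathcal{F}$, followed by the infimum over $\hat f$, proves (\ref{eq:minimax}). \qed

\section{Proof of Theorem~\ref{theo:plugin}}

We claim that every $g:\mathcal{X}\to\mathbb{R}$ satisfies
\begin{equation}\label{eq:mid}
  L_{\Delta_n}(f,Mg)\le L(f,g)+\omega(f)/2.
\end{equation}
We may assume that $\varepsilon=L(f,g)$ and $\omega=\omega(f)$ are finite. Let $x'\in\mathcal{X}$ and $x\in N(x')$. On $N(x')$ we have $|g-f(x)|\le\varepsilon+\omega$, so $g$ is bounded there, and
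\[
  \sup_{N(x')}g\le f(x)+\varepsilon+\omega,\qquad \inf_{N(x')}g\le g(x)\le f(x)+\varepsilon.
\]
Averaging gives $Mg(x')-f(x)\le\varepsilon+\omega/2$. Replacing $(f,g)$ by $(-f,-g)$ gives the same bound for $f(x)-Mg(x')$, which proves (\ref{eq:mid}).

For any function $h$ and any $x,z\in N(x')$, both $f(x)$ and $f(z)$ are within $L_{\Delta_n}(f,h)$ of $h(x')$. Hence $\omega(f)\le2L_{\Delta_n}(f,h)$. Together with (\ref{eq:mid}) for $g=f$, this yields
\[
  \omega(f)/2\le L^*_{\Delta_n}(f)\le L_{\Delta_n}(f,Mf)\le\omega(f)/2,
\]
which is (\ref{eq:ideal}). Setting $g=\tilde f$ in (\ref{eq:mid}) and taking expectations now gives (\ref{eq:plugin}). \qed

\end{document}
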